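\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title[Secure State-Tracking with Unknown Inputs]{Decentralized Secure State-Tracking with Unknown Inputs: Exact Conditions and Optimal Delay with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study decentralized secure state-tracking for a discrete-time linear system driven by $m$ unknown inputs. The nodes of a fixed, known, directed network exchange one round of messages per sample. A fixed set of at most $s$ nodes have spoofed sensors or are Byzantine. For deterministic algorithms and noise-free measurements, we determine exactly when every non-Byzantine node can track the state, and the least delay with which each one can do so. There are two different thresholds: strong detectability must survive the removal of $2s$ nodes, but the delay is governed by the removal of only $s$. Whenever tracking is possible, all the optimal delays are attained by an algorithm in which each node broadcasts a short header and at most $m+1$ real numbers per sample, whatever the state dimension, the network size, and $s$. All but boundedly many of its messages carry at most $m$ real numbers, which is optimal in the worst case among semialgebraic algorithms. For sensor attacks and unrestricted messages, we also find the exact number of error bursts that the adversary can force at each delay.
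\end{abstract}

\maketitle

\section{Introduction}

In the Decentralized Secure State-Tracking (DSST) problem, every node of a network must track the state of a linear system from its own sensor and the messages of its neighbors, although some sensors are controlled by an adversary. Mao and Tabuada~\cite{MT} proved that, for a system sampled fast enough, this is possible against $s$ attacked sensors exactly when the system is $2s$-sparse detectable. Their nodes track a compressed version of the measurements and then decode it. They left two extensions open: inputs that the nodes do not know, and Byzantine nodes, which do not follow the algorithm.

Unknown inputs change the nature of the problem. An autonomous system has only an initial state to reveal, and old information can be propagated through the model. A system with $m$ unknown inputs creates $m$ new real numbers at every sample. The network must carry them forever, and time lost on the way cannot be recovered by prediction. We therefore ask when tracking is possible, with what delay, and with how much communication. We answer these questions in a model that contains both extensions.

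\subsection{Related Work}

For a central estimator, the role of $2s$ redundant sensors was established in~\cite{FTD,ST,CWH,NM}. Showkatbakhsh, Shoukry, Diggavi, and Tabuada~\cite{SSDT} added attacks on actuators. They showed that sparse strong observability characterizes centralized reconstruction with some bounded delay.

Without attacks, the centralized theory of unknown inputs is classical. Sain and Massey~\cite{SM} introduced the inherent delay of a system, and Hautus~\cite{Hautus} introduced strong detectability. Delayed observers are designed in~\cite{SH}. Distributed unknown-input observers such as~\cite{YBRP} are attack-free and rely on sufficient conditions, for instance a rank condition at every node.

For Byzantine nodes and no inputs, Mitra and Sundaram~\cite{MS} gave a necessary condition and a different sufficient one. Our condition (C1) reduces to their necessary condition in that case. We know of no earlier characterization of decentralized tracking with both attacks and unknown inputs.

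We borrow several ideas. Labelling relayed values by their route goes back to Dolev~\cite{Dolev}. Testing one hypothesis for each possible attacked set is standard~\cite{CWH,NM}. Charging each disruption to the permanent loss of an adversarial resource is the principle of dispute control~\cite{BH,LV}. Our predictor is an autoregressive representation in the sense of Willems~\cite{Willems}, and our count of error bursts adapts the halving argument of online learning~\cite{Littlestone}.

\subsection{Our Approach and Contributions}

For each node $i$ we define a number $\Delta_i(r)$. It is the time that a change of input may need to become identifiable at node $i$, through the system and then through the network, after $r$ nodes are removed. For deterministic algorithms and noise-free measurements, under Assumptions~\ref{a:net}--\ref{a:adv} below, we prove the following.

\begin{enumerate}
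\item \emph{Solvability and delay} (Theorem~\ref{thm:main}). Tracking with delays $d_i$ is possible if and only if strong detectability at every node survives the removal of $2s$ nodes, and $d_i\ge\Delta_i(s)$ for every $i$. No condition on the sampling rate is needed.
\item \emph{Compression} (Theorem~\ref{thm:main}). Every delay vector that is achievable with unlimited messages is achievable with a short header and $m+1$ real numbers per node and sample. In steady state $m$ real numbers suffice. There are instances in which no semialgebraic algorithm can use fewer (Proposition~\ref{prop:lower}).
\item \emph{Transient errors} (Theorems~\ref{thm:uniform} and~\ref{thm:bursts}). With unrestricted messages, an attack-independent error bound can hold at all late times exactly when $d_i\ge\Delta_i(2s)$. Between the two thresholds, a sensor attack can force exactly
\[
\Big\lfloor \log_2\frac{\kappa}{\kappa-s}\Big\rfloor
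\]
bursts of errors. Here $\kappa$ is the least number of sensors whose removal makes the node miss its deadline.
\end{enumerate}

The second item is the main technical result. It cannot be obtained from a fixed compression matrix as in~\cite{MT}, which would need $m+2s$ rows (Remark~\ref{rem:D}). Nor can we follow the usual practice in dispute control of pausing the network to find the culprit, since at the optimal delay there is no time to spare. With a larger header, the algorithm also tolerates measurement noise of known magnitude (Proposition~\ref{prop:noise}).

Our algorithm is meant to establish limits. It stores its history and examines every possible attacked set, and our bound on its number of exceptional steps is very large. Table~\ref{tab} compares the settings.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||c|c|c|c|}
\hline
 & \cite{MT} & \cite{MS} & \cite{SSDT} & This paper\\ \hline
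Decentralized & Yes & Yes & No & Yes\\ \hline
Unknown inputs & No & No & Actuator attacks & Yes\\ \hline
Byzantine nodes & No & Yes & -- & Yes\\ \hline
Exact condition & If sampled fast & No & Yes & Yes\\ \hline
\end{tabular}
\medskip
\caption{Settings of the closest earlier results.}\label{tab}
\end{table}

\subsection{Paper Organization}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:form} states the problem. Section~\ref{sec:solv} defines the delays, proves the necessary conditions, and states the main theorem. Section~\ref{sec:red} reduces tracking to the transport of measurements, and Section~\ref{sec:solve} solves the transport problem with short messages. Section~\ref{sec:bursts} treats transient errors. Section~\ref{sec:end} concludes.

\section{Preliminaries and Notations}\label{sec:pre}

\subsection{Basic Notions}

We write $\N=\{0,1,\dots\}$. Time intervals consist of integers, norms are Euclidean, and $\mathcal R(B)$ is the range of the matrix $B$. A linear map is stable if all its eigenvalues have modulus less than one.

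\subsection{Graph Related Notions}

The network is a directed graph on $P=\{1,\dots,p\}$, with $p\ge2$. An edge $(j,i)$ lets $j$ send messages to $i$. A path $(v_0,\dots,v_\ell)$ has distinct nodes, follows edges, and has length $\ell\le p-1$. A single node is a path of length zero.

\subsection{System Related Notions}

Fix $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ of rank $m\ge0$. A \emph{trajectory} is a sequence $x[t]$, $t\in\N$, with $x[t+1]-Ax[t]\in\mathcal R(B)$. Trajectories form a vector space. If $\xi$ is a trajectory with $\xi[0]=0$, we write $\xi^{(T)}$ for the trajectory that is zero before time $T$ and equals $\xi[t-T]$ from then on.

\begin{definition}[Strong detectability~\cite{Hautus}]
The triple $(A,B,C)$ is strongly detectable if every trajectory with $Cx[t]=0$ for all $t$ converges to zero.
\end{definition}

By~\cite{Hautus}, this is equivalent to
\begin{equation}\label{eq:hautus}
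\operatorname{rank}\begin{bmatrix}zI-A&-B\\ C&0\end{bmatrix}=n+m\quad\text{for all } z\in\mathbb C \text{ with } |z|\ge1 .
\end{equation}
The following facts are standard. We prove them in the form that we need.

\begin{lemma}\label{lem:V}
Let $(A,B,C)$ be strongly detectable. Let $V$ be the space of initial states of trajectories with $Cx[t]=0$ for all $t$.
\begin{enumerate}
\item[(a)] If a trajectory satisfies $Cx[t]=0$ on $[\tau,\tau+n]$, then $x[\tau]\in V$.
\item[(b)] We have $V\cap\mathcal R(B)=\{0\}$. There is a stable map $A_V:V\to V$ such that every trajectory with $x[\tau],x[\tau+1]\in V$ satisfies $x[\tau+1]=A_Vx[\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V_0=\R^n$ and $V_{l+1}=\{v\in\ker C: Av\in V_l+\mathcal R(B)\}$. Then $V_l$ consists of the states from which the output can be kept at zero for $l$ samples. This decreasing sequence is constant from $l=n$ on, so $V_n=V$. This gives (a).

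If $0\ne v\in V\cap\mathcal R(B)$, there is a trajectory $\xi$ with zero output, $\xi[0]=0$, and $\xi[1]=v$. Choose scalars $a_0,a_1,\dots$ successively so that $x=\sum_Ta_T\xi^{(T)}$ satisfies $\|x[T+1]\|\ge1$ for all $T$. This contradicts strong detectability. Hence each point of $V$ has exactly one successor in $V$, which defines the linear map $A_V$. Its orbits have zero output, so they converge to zero.
\end{proof}

\section{Problem Formulation and Key Idea}\label{sec:form}

\subsection{System Model}

The system is
\begin{equation}\label{eq:sys}
x[t+1]=Ax[t]+Bu[t],\qquad y_k[t]=C_kx[t]+e_k[t],\quad k\in P.
\end{equation}
The initial state and the input $u[t]\in\R^m$ are arbitrary and unknown to all nodes. Measurements may be vectors, and a node without a sensor has a single zero row as its $C_k$. We write $p_y$ for the total number of rows, and $C_S$ for the stack of the matrices $C_k$ with $k\in S$.

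At time $t$, node $i$ reads $y_i[t]$ and the messages sent to it at time $t-1$. It then produces an estimate $\hat x_i[t]$ and sends its own messages.

\subsection{Assumptions}

\begin{assumption}\label{a:net}
The graph is fixed. All nodes know the graph, the matrices in~\eqref{eq:sys}, the time $t$, a bound $s\in\N$, and a set $H\subseteq P$ of nodes whose processors can be hijacked.
\end{assumption}

\begin{assumption}\label{a:set}
The adversary attacks a fixed unknown set $F^*\subseteq P$ with $|F^*|\le s$. The signal $e_k$ is arbitrary for $k\in F^*$ and zero otherwise.
\end{assumption}

\begin{assumption}\label{a:adv}
The nodes in $F^*\cap H$ are Byzantine: they send arbitrary messages, possibly different ones on different edges. All other nodes are called \emph{regular} and execute a deterministic algorithm.
\end{assumption}

The choice $H=\emptyset$ gives the sensor attacks of~\cite{MT}, and $H=P$ gives the Byzantine model with at most $s$ adversaries of~\cite{MS}. A \emph{run} is a choice of trajectory, attacked set, attack signals, and Byzantine messages. Our guarantees hold in every run, so the adversary may be omniscient.

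\subsection{The DSST Problem with Unknown Inputs}

\begin{definition}
An algorithm solves the DSST problem with delays $d_1,\dots,d_p\in\N$ if, in every run and at every regular node $i$,
\[
\lim_{t\to\infty}\|\hat x_i[t]-x[t-d_i]\|=0 .
\]
\end{definition}

We also use a quantitative requirement. Given $\alpha\in(0,1)$ and $\beta>0$, a time $t\ge d_i$ is a \emph{violation} at node $i$ if the following bound fails:
\begin{equation}\label{eq:env}
\|\hat x_i[t]-x[t-d_i]\|\le\beta\alpha^t\|x[0]\| .
\end{equation}

One real number can encode many, so counting real numbers requires some regularity. We call an algorithm \emph{semialgebraic} if it has the following two properties. Each message consists of a header from a finite set and a list of real numbers whose length the header determines. For each time and each sequence of received headers, the estimate is a semialgebraic function of the readings and of the real numbers received. This class allows arithmetic, comparisons, and branching.

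\subsection{Key Idea}

Suppose a node keeps all the hypotheses on the attacked set that its data have not refuted. To be on time, it needs only the measurements trusted by one hypothesis, which discards $s$ nodes. To be eventually right, it needs the measurements common to two hypotheses, which discard $2s$ nodes. These common measurements may arrive late, because a hypothesis can be refuted only once. This explains the two thresholds.

The same observation permits compression. The hypotheses that survive at a node describe a single trajectory, up to decaying terms. Hence everything the node must relay, under all these hypotheses together, has only $m$ new degrees of freedom per sample.

The difficulty is that lies destroy this redundancy and congest the network. They may then block the very evidence needed to expose them. One additional real number per sample will be enough to break this circle.

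\section{Inherent Delays and Solvability of DSST}\label{sec:solv}

A path $(v_0,\dots,v_\ell)$ \emph{avoids} $Z\subseteq P$ if $v_0\notin Z$ and none of its nodes lies in $Z\cap H$. An attack on $Z$ cannot corrupt a measurement relayed along such a path. A path avoids $F\cup F'$ exactly when it avoids both $F$ and $F'$.

A set $Z$ is \emph{admissible} for node $i$ if $i\notin Z\cap H$. For such a set, let $\rho_{ki}(Z)$ be the least length of a path from $k$ to $i$ that avoids $Z$, or $\infty$ if there is none. Put
\[
S_i(Z)=\{k\in P:\rho_{ki}(Z)<\infty\}.
\]

\begin{definition}[Inherent delay]\label{def:delay}
A trajectory $\xi$ is \emph{$Z$-hidden from $i$ at time $t$} if
\[
C_k\xi[\tau]=0\quad\text{whenever}\quad \tau+\rho_{ki}(Z)\le t .
\]
Let $\delta_i(Z)$ be the least $d\in\N$ such that every trajectory with $\xi[0]=0$ that is $Z$-hidden from $i$ at time $d+1$ has $\xi[1]=0$. Put $\delta_i(Z)=\infty$ if there is no such $d$. Finally, let
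\[
\Delta_i(r)=\max\{\delta_i(Z): Z\text{ admissible for }i,\ |Z|\le r\}.
\]
\end{definition}

Up to a shift by one, $\delta_i(Z)$ is the inherent delay~\cite{SM} of the system whose $k$-th output is delayed by $\rho_{ki}(Z)$. Whether $\delta_i(Z)\le d$ is a rank test on linear equations in $u[0],\dots,u[d]$.

\begin{remark}\label{rem:scalar}
If $m=0$, then $\delta_i(Z)=0$. If $m=1$, let $r_k=\inf\{l\ge0:C_kA^lB\ne0\}$. Then $\delta_i(Z)=\min_k(r_k+\rho_{ki}(Z))$. For sensor attacks, $\Delta_i(s)$ is therefore the $(s+1)$-th smallest of the numbers $r_k+\operatorname{dist}(k,i)$, and $\Delta_i(2s)$ is the $(2s+1)$-th smallest. The gap between them can be arbitrarily large.
\end{remark}

Our two conditions are as follows.
\begin{itemize}
\item[(C1)] For every node $i$ and every $Z$ admissible for $i$ with $|Z|\le2s$, the triple $(A,B,C_{S_i(Z)})$ is strongly detectable.
\item[(C2)] For every node $i$, we have $d_i\ge\Delta_i(s)$.
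\end{itemize}
We first show that they are necessary.

\begin{lemma}\label{lem:ind}
Fix an algorithm, a set $Z$ admissible for $i$, and trajectories $x,x'$. Consider two runs with these trajectories and with attacked sets contained in $Z$. Suppose that, in both runs, the sensors in $Z$ give the same readings and the nodes in $Z\cap H$ send the same messages. If $x-x'$ is $Z$-hidden from $i$ at time $t$, then $\hat x_i[t]$ is the same in both runs. If $|Z|\le2s$, two such runs exist.
\end{lemma}

\begin{proof}
Suppose that the data of a node $j\notin Z\cap H$ up to time $t$ differ between the runs. If a reading differs, then $j\notin Z$ and $C_j(x-x')[\tau]\ne0$ for some $\tau\le t$. Otherwise a message differs. Its sender is then outside $Z\cap H$, and the sender's data up to time $t-1$ differ. Tracing back from $i$, we obtain $k$ and $\tau$ with $C_k(x-x')[\tau]\neq0$ and $\tau+\rho_{ki}(Z)\le t$. This proves the first claim.

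For the second, partition $Z$ into sets $F,F'$ of size at most $s$. Attack $F$ in the first run and $F'$ in the second. Each attacked sensor reports its reading in the other run. Each Byzantine node sends what it sends in the other run, where it is regular. This defines both runs by induction on time.
\end{proof}

\begin{lemma}\label{lem:nec}
If the DSST problem is solvable with delays $d_1,\dots,d_p$, then \textup{(C1)} and \textup{(C2)} hold.
\end{lemma}

\begin{proof}
If (C1) fails for $i$ and $Z$, some trajectory that does not converge to zero is $Z$-hidden from $i$ at all times. By Lemma~\ref{lem:ind}, node $i$ can be made to produce the same estimates for this trajectory and for the zero trajectory. It cannot track both.

If (C2) fails, there are $i$ and an admissible $F$ with $|F|\le s$ and $\delta_i(F)>d_i$. Take a trajectory $\xi$ with $\xi[0]=0$ and $\|\xi[1]\|=2$ that is $F$-hidden from $i$ at time $d_i+1$. Let the sensors in $F$ report zero, and let the nodes in $F\cap H$ send a constant message.

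By Lemma~\ref{lem:ind}, adding $\xi^{(T)}$ to the trajectory does not change $\hat x_i[T+1+d_i]$. It moves $x[T+1]$ by a vector of norm two. Thus, either with or without this addition, the error at time $T+1+d_i$ is at least one. Make this choice successively for $T=0,\ d_i+2,\ 2(d_i+2),\dots$. Later additions do not affect earlier errors. The resulting trajectory gives an error of at least one infinitely often.
\end{proof}

The main result is that these conditions suffice, even with short messages.

\begin{theorem}\label{thm:main}
Consider system~\eqref{eq:sys} under Assumptions~\ref{a:net}--\ref{a:adv}, and let $d_1,\dots,d_p\in\N$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The DSST problem is solvable with these delays and unrestricted messages.
\item[(b)] Conditions \textup{(C1)} and \textup{(C2)} hold.
\item[(c)] There are a semialgebraic algorithm and constants $\alpha\in(0,1)$, $\beta$, and $K$ such that, in every run, each regular node
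\begin{itemize}
\item sends at each time one message, the same on all outgoing edges, with a header of $O(\log p_y+s\log p)$ bits and at most $m+1$ real numbers;
\item sends more than $m$ real numbers at no more than $K$ times;
\item has at most $K$ violations of~\eqref{eq:env}.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Lemma~\ref{lem:nec}. That (b) implies (c) is Lemma~\ref{lem:suff} in Section~\ref{sec:solve}.
\end{proof}

For $m=0$, $H=\emptyset$, and a connected undirected graph, (C1) is $2s$-sparse detectability and (C2) is vacuous. So Theorem~\ref{thm:main} contains the solvability theorem of~\cite{MT}. We next show that the steady-state message size cannot be reduced in general.

\begin{proposition}\label{prop:lower}
For all $m\ge1$ and $s\ge0$ there are a system and a graph such that, for every $H$, the DSST problem is solvable with all delays equal to one, but every semialgebraic solution has a run in which some regular node sends at least $m$ real numbers on one edge at all but finitely many times.
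\end{proposition}

\begin{proof}
Let $x[t+1]=u[t]\in\R^m$. Take $2s+1$ sensing nodes with $C_k=I_m$, all linked to each other. Add $s$ relays and a node $i$, none of which has a sensor. Each relay hears all the sensing nodes. Node $i$ hears all the relays and $s+1$ of the sensing nodes.

If a set of at most $2s$ nodes contains these $s+1$ sensing nodes, it misses a relay and another sensing node. This gives (C1) at $i$, and (C1) is clear at the other nodes. Every node is within one step of at least $s+1$ sensing nodes, so (C2) holds with delays one.

Now let $s$ of the sensing nodes heard by $i$ read zero and otherwise follow the algorithm. Call the remaining one $j$. Given the run up to time $t-1$, the state $x[t]$ is free. It influences $\hat x_i[t+1]$ only through the message from $j$ to $i$ at time $t$.

The estimates obtainable from messages with fewer than $m$ real numbers form a semialgebraic set of dimension less than $m$. This set lies in the zero set of a nonzero polynomial $f$. Choose $v$ at which the leading homogeneous part of $f$ is nonzero. For large $a$, the polynomial $f$ has no zero within distance one of $av$. Put $x[t]=av$, and repeat at every time. In this run, each message from $j$ to $i$ either has at least $m$ real numbers or is followed by an error of at least one. The latter happens only finitely often.
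\end{proof}

\begin{remark}\label{rem:D}
Suppose that the sensors are scalar and $m\ge1$. If the signal $Dy[t]$, for a fixed matrix $D$, suffices for tracking, then $\operatorname{rank}D\ge m+2s$. Otherwise, choose $\min\{\operatorname{rank}D,2s\}$ independent columns of $D$, and a linear map $\Pi$ whose kernel is their span. Then $\Pi DC_P$ has rank less than $m$ and fails~\eqref{eq:hautus}. So there is a trajectory $x$, not converging to zero, with $DC_Px[t]$ in the span of these columns at all times. Splitting the columns between two attacks makes $x$ and the zero trajectory produce the same signal $Dy$.
\end{remark}

\section{Reduction to the Transport of Measurements}\label{sec:red}

From now on we assume (C1) and put $N=n+p$. For $Z$ admissible for $i$ with $|Z|\le2s$, let $V_i(Z)$ be the space of Lemma~\ref{lem:V} for the sensors $S_i(Z)$. Note that $V_i(F)\subseteq V_i(Z)$ when $F\subseteq Z$.

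There are finitely many associated maps $A_V$. Fix $\alpha\in(0,1)$ and $\beta_0$ such that $\|A_V^t\|\le\beta_0\alpha^t$ for all of them. Let $z^g+q_1z^{g-1}+\dots+q_g$ be the product of their characteristic polynomials. For any sequence $w$, define
\[
(qw)[t]=w[t]+q_1w[t-1]+\dots+q_gw[t-g].
\]
If $x$ is a trajectory, so is $qx$ from time $g$ on. By Lemma~\ref{lem:V}(b), a trajectory $\xi$ that stays in one of the spaces $V_i(Z)$ during $[0,t]$ satisfies
\begin{equation}\label{eq:zero}
\|\xi[\tau]\|\le\beta_0\alpha^\tau\|\xi[0]\|\ \text{ on }[0,t],\qquad (q\xi)[\tau]=0\ \text{ on }[g,t].
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $Z$ be admissible for $i$, with $|Z|\le2s$. Then $\delta_i(Z)\le N$. If $\xi$ is $Z$-hidden from $i$ at a time $t\ge N$, then $\xi$ stays in $V_i(Z)$ during $[0,t-\delta_i(Z)]$.
\end{lemma}

\begin{proof}
Write $V=V_i(Z)$. Paths have length less than $p$. By Lemma~\ref{lem:V}(a), a trajectory that is hidden at time $\tau+N$ therefore lies in $V$ at time $\tau$. Taking $\tau=1$ and using $V\cap\mathcal R(B)=\{0\}$ gives $\delta_i(Z)\le N$.

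Taking $\tau=0$ gives $\xi[0]\in V$. The trajectory $\eta[\tau]=\xi[\tau]-A_V^\tau\xi[0]$ starts at zero and is also hidden at time $t$. Suppose that $\eta[\tau]=0$ and $\tau+1+\delta_i(Z)\le t$. Definition~\ref{def:delay}, applied to $\eta[\tau+\cdot]$, gives $\eta[\tau+1]=0$. The claim follows by induction.
\end{proof}

\subsection{Streams}

For each node $k$ and each $Z$ with $k\notin Z$ and $|Z|\le2s$, fix a shortest-path tree for the paths that start at $k$ and avoid $Z$. A \emph{route} is a path that starts at the root of one of these trees and follows the tree. Prefixes of routes are routes. Whenever $|Z|\le2s$ and $k\in S_i(Z)$, some route from $k$ to $i$ avoids $Z$ and has length $\rho_{ki}(Z)$.

A \emph{stream} $a$ consists of a route, of length $\ell_a$, and a row $c_a$ of the matrix $C_k$ of its first node. The stream belongs to the last node of its route. If $\ell_a\ge1$, removing that node gives the \emph{parent} of $a$. The total number $\Sigma$ of streams is at most $p_y\,p\,(p+1)^{2s}$.

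For $t\ge\ell_a$, the \emph{entry} $w_a[t]$ is the owner's copy of the scalar reading \emph{sampled} at time $t-\ell_a$. We say that this entry is \emph{due} at time $t$. Its \emph{nominal value} for a trajectory $x$ is $c_ax[t-\ell_a]$.

The entries of a stream of length zero are the node's own readings. The other entries are obtained from the owner of the parent stream. Entries are never held before they are due, and never change once held. We use the following terms.
\begin{itemize}
\item A stream is \emph{late} at time $t$ if its owner does not then hold an entry of it due at $t$.
\item It is \emph{complete} at time $t$ if its owner holds all its entries due up to $t$.
\item It is \emph{clean} if its route avoids $F^*$.
\end{itemize}

\subsection{Reconstructing the State}

A \emph{hypothesis} of node $i$ is a set $F$ admissible for $i$ with $|F|\le s$. A trajectory \emph{explains} $F$ at time $t$ if all the entries that $i$ then holds on streams avoiding $F$ have their nominal values for that trajectory. If no trajectory explains $F$, then $F$ is \emph{refuted}, and it remains so. A hypothesis is \emph{eligible} if it is not refuted and all the streams of $i$ that avoid it are complete.

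\medskip
\noindent\textbf{Estimator.} At time $t\ge d_i$, node $i$ chooses an eligible hypothesis $F$ and a trajectory $x'$ explaining it so as to minimize $\|x'[0]\|$. It outputs $\hat x_i[t]=x'[t-d_i]$. If $t<d_i$ or no hypothesis is eligible, it outputs zero.
\medskip

Ties are broken by a fixed order of the hypotheses, and then by the least input norm. The estimator thus consists of finitely many linear least-norm problems and comparisons.

\begin{lemma}\label{lem:est}
Assume \textup{(C1)} and \textup{(C2)}. Suppose that there are constants $b$ and $\lambda$ such that the following holds in every run.
\begin{itemize}
\item[(T)] Every clean stream is late at most $b$ times. Its entry sampled at time $\tau$ is held by time $\tau+\lambda$, and has its nominal value for the true trajectory.
\end{itemize}
Then, for a suitable $\beta$, the number of violations at each regular node is bounded independently of the run.
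\end{lemma}

\begin{proof}
Let $i$ be regular. The true trajectory $x$ always explains $F^*$. A clean stream is incomplete at no more than $b\lambda$ times. So $F^*$ is eligible at all but $\Sigma b\lambda$ times.

Consider a time $t\ge\max\{N,d_i\}$ at which $F^*$ is eligible, and let $(F,x')$ be the estimator's choice. Then $\|x'[0]\|\le\|x[0]\|$. Suppose that $F$ is still explained at time $t+n+\lambda$, by a trajectory $x''$. Put $Z=F\cup F^*$.

The streams that avoid $Z$ are clean and avoid $F$. Hence $C_{S_i(Z)}(x''-x)$ vanishes on $[0,t+n]$. By Lemma~\ref{lem:V}(a), the trajectory $x''-x$ stays in $V_i(Z)$ during $[0,t]$.

Both $x'$ and $x''$ explain $F$ at time $t$, when the streams avoiding $F$ are complete. So $x'-x''$ is $F$-hidden from $i$ at time $t$. By Lemma~\ref{lem:hidden} and (C2), it stays in $V_i(F)\subseteq V_i(Z)$ during $[0,t-d_i]$.

Thus $x'-x$ stays in $V_i(Z)$ during $[0,t-d_i]$, and~\eqref{eq:zero} gives
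\[
\|\hat x_i[t]-x[t-d_i]\|\le2\beta_0\alpha^{t-d_i}\|x[0]\|.
\]
Take $\beta=2\beta_0\max_j\alpha^{-d_j}$. A violation at such a time $t$ is then followed, within $n+\lambda$ steps, by the refutation of a hypothesis of $i$. There are at most $(p+1)^s$ hypotheses, and each is refuted at most once.
\end{proof}

\section{Solving the DSST Problem}\label{sec:solve}

It remains to obtain property (T) with short messages.

\subsection{Compressing the Streams}

For a set $J$ of streams of one node, write $w_J[t]=(w_a[t])_{a\in J}$. Put $\nu=n+mp$ and $L=\nu+g$.

\begin{lemma}\label{lem:pred}
For each $J$ there are matrices $G_1,\dots,G_\nu$ and a subspace $Q_J\subseteq\R^J$ of dimension at most $m$ such that the nominal values for any trajectory satisfy
\[
w_J[t]-\sum_{l=1}^{\nu}G_lw_J[t-l]\in Q_J\qquad\text{for all }t\ge\nu+p .
\]
\end{lemma}

\begin{proof}
Let $W_l$ be the space of nominal windows $(w_J[p],\dots,w_J[p+l-1])$, with $W_0=\{0\}$. By time invariance, later nominal windows of length $l$ also lie in $W_l$. Counting the initial state and the inputs gives $\dim W_l\le\nu+ml$.

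Since $(m+1)(\nu+1)>\nu+m(\nu+1)$, some $l\in[0,\nu]$ satisfies $\dim W_{l+1}-\dim W_l\le m$. Dropping the last sample maps $W_{l+1}$ onto $W_l$. The kernel of this map has the form $\{0\}\times Q_J$, with $\dim Q_J\le m$. A linear right inverse predicts the last sample from the preceding $l$ samples, with an error in $Q_J$.
\end{proof}

We apply this predictor to the filtered entries. For $t\ge L+p$, the \emph{residual} of $J$ is
\begin{equation}\label{eq:res}
\operatorname{res}_J[t]=(qw_J)[t]-\sum_{l=1}^{\nu}G_l\,(qw_J)[t-l].
\end{equation}
It equals $w_J[t]$ plus a linear function of the entries due in $[t-L,t-1]$. Suppose that a receiver has these earlier entries and that $\operatorname{res}_J[t]\in Q_J$. Then the coordinates of the residual in a fixed basis of $Q_J$ determine $w_J[t]$ exactly, and there are at most $m$ of them.

\subsection{Transporting the Compressed Streams}

The algorithm has a parameter $b$, chosen below. Node $j$ permanently \emph{discards} one of its streams as soon as one of the following holds.
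\begin{itemize}
\item[(D1)] Every hypothesis of $j$ that the stream avoids is refuted.
\item[(D2)] The stream has been late more than $b$ times.
\end{itemize}
Discarding affects only what the node sends. It still records all the entries that it receives.

Node $j$ keeps an ordered list $\Lambda_j$, which initially contains all its streams. Time is divided into \emph{frames} of $L+1$ steps. At time $t$, the node first processes its readings and incoming messages and applies (D1) and (D2). It then forms its message as follows.

\begin{enumerate}
\item[(M1)] \emph{Update.} If $\Lambda_j$ contains a discarded stream, delete the first such stream. Otherwise, if it contains a late stream, move the first such stream to the end.
\item[(M2)] \emph{Code.} Call a prefix $J$ of $\Lambda_j$ \emph{codable} if $t\ge L+p$, none of its streams is late, their entries due in $[t-L,t-1]$ have been sent, and $\operatorname{res}_J[t]\in Q_J$. The empty prefix is always codable. Take the longest codable prefix $J$, and send $w_J[t]$ through the coordinates of its residual.
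\item[(M3)] \emph{Use the spare number.} In the first $L$ steps of a frame, send the entry due at $t$ of the stream that follows $J$ in $\Lambda_j$, if that stream exists and is not late. The last steps of the frames are \emph{repair slots}, assigned to the streams of $j$ in a fixed cyclic order. In a repair slot, send the oldest unsent entry of the assigned stream, provided that the stream is in $\Lambda_j$ and the entry is held.
\end{enumerate}

The header gives the action taken in (M1), the length of $J$, and whether the spare number is used. This takes $O(\log\Sigma)$ bits. From the headers, each receiver maintains a copy of $\Lambda_j$ and knows which entries have been sent. It therefore decodes a regular sender exactly. It stores each decoded entry $w_a[t']$ as the entry due at $t'+1$ of its own child of $a$, if it has one.

A message that does not fit this format is ignored. In particular, a receiver ignores any message that would supply an entry not yet due or overwrite an entry.

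By induction along routes, all entries of clean streams are nominal for the true trajectory. Hence no regular node refutes $F^*$, and (D1) never applies to a clean stream.

We call $t\ge L+p$ a \emph{conflict time} if, at some regular node $j$ and after (M1), there is a set $J\subseteq\Lambda_j$ whose entries due in $[t-L,t]$ are all held and for which $\operatorname{res}_J[t]\notin Q_J$. The next lemma shows that, without conflicts, the spare number brings streams into the code one at a time, while those already in it stay on time. Put $R=(\Sigma+1)(L+1)$.

\begin{lemma}\label{lem:sync}
Let $j$ be regular and $t-R\ge L+p$. Suppose that $[t-R,t]$ contains no conflict time. Suppose also that, throughout this interval, the first $h$ streams of $\Lambda_j$ after \textup{(M1)} are the same, in the same order, and are not late. Then they belong to the coded prefix at time $t$.
\end{lemma}

\begin{proof}
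The interval contains $h\le\Sigma$ consecutive full frames. We show that, for $r\le h$, the prefix of length $r$ is codable from the last step of the $r$-th of these frames until time $t$. The empty prefix is codable throughout.

Assume the claim for $r<h$. During the first $L$ steps of frame $r+1$, the coded prefix has length at least $r$. Stream number $r+1$ either belongs to it or is sent by (M3). At the last step of the frame, the preceding $L$ entries of the first $r+1$ streams have therefore been sent. There is no conflict, so this prefix is codable. Its current entries are then sent, and it remains codable at each following step.
\end{proof}

\begin{proposition}\label{prop:transport}
Assume \textup{(C1)}. For a suitable $b$, the algorithm has property \textup{(T)}. Moreover, the number of times that a regular node uses its spare number is bounded independently of the run.
\end{proposition}

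\begin{proof}
We first analyze the modified run in which (D2) is waived for clean streams, so that they are never discarded. Let $\gamma(t)$ be one plus the number of conflict times up to $t$. The positive integers $c_1,c_2,c_3$ below depend neither on the run nor on $b$.

\smallskip
\emph{Step 1: up to time $t$, a clean stream is late at most $c_1\gamma(t)$ times.}
Let $\mu_\ell(t)$ be the largest such count among clean streams of length $\ell$. Then $\mu_0(t)=0$. Let $a$ be a clean stream of length $\ell$, owned by $j$. Call a time \emph{disturbed} if one of the following holds:
\begin{enumerate}
\item[(i)] it is less than $L+p$ or is a conflict time;
\item[(ii)] $a$ is late;
\item[(iii)] (M1) deletes a stream from $\Lambda_j$;
\item[(iv)] (M1) moves a stream that precedes $a$ in $\Lambda_j$.
\end{enumerate}
Case (iii) occurs at most $\Sigma$ times. Each occurrence of (iv) advances $a$ by one place. The stream $a$ loses places only when it is itself moved, which requires (ii). So (iv) occurs at most $\Sigma(\mu_\ell(t)+1)$ times up to $t$.

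At an undisturbed time, no stream up to and including $a$ is late, and all these streams keep their places. By Lemma~\ref{lem:sync}, the entry $w_a[t']$ is sent at time $t'$ unless $[t'-R,t']$ contains a disturbed time. The parent of a clean stream is clean, and therefore
\[
\mu_{\ell+1}(t)\le1+(R+1)\big(L+p+\gamma(t)+\mu_\ell(t)+\Sigma+\Sigma(\mu_\ell(t)+1)\big).
\]
The claim follows by induction on $\ell\le p-1$.

\smallskip
\emph{Step 2: all clean entries sampled up to time $\tau$ are held by time $\tau+c_2\gamma(\tau)$.}
These entries are due by time $\tau+p$. In each clean stream, at most $\mu=c_1\gamma(\tau+p)$ of them miss their due time.

Suppose that the parent of a clean stream has all of them at time $T$. After the message of time $T$, at most $\mu$ remain unsent. The repair slots of the parent recur at least once every $\Sigma(L+1)$ steps, and they serve the oldest entry first. So the child has all these entries by time $T+\mu\Sigma(L+1)+1$, whatever happens to later entries and to other streams. Now use induction along the route, together with $\gamma(\tau+p)\le(p+1)\gamma(\tau)$.

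\smallskip
\emph{Step 3: after a conflict time $t$, a regular node deletes a stream during $(t,t+c_3\gamma(t)]$.}
Let $j$ and $J$ witness the conflict. Lemma~\ref{lem:pred}, applied to the trajectory $qx$, shows that the nominal values for $x$ have their residual in $Q_J$. So there are $a\in J$ and $t'\in[t-\nu,t]$ with
\begin{equation}\label{eq:lie}
(qw_a)[t']\ne c_a\,(qx)[t'-\ell_a].
\end{equation}
By Step 2, at time $T=t+n+c_2\gamma(t+n)$ node $j$ holds all its clean entries sampled up to $t+n$.

Suppose that $a$ avoids a hypothesis $F$ of $j$ that is explained at time $T$ by a trajectory $x'$. Put $Z=F\cup F^*$, which is admissible for $j$. The streams of $j$ that avoid $Z$ show that $C_{S_j(Z)}(x'-x)$ vanishes on $[0,t+n]$. By (C1) at node $j$, Lemma~\ref{lem:V}(a), and~\eqref{eq:zero}, we have $qx'=qx$ on $[g,t]$. This interval contains $t'-\ell_a$. But $x'$ also explains the entries on the left of~\eqref{eq:lie}, which is a contradiction.

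Thus $a$ is discarded by time $T$, and it is deleted within $\Sigma$ further steps. It was still in $\Lambda_j$ after the update at time $t$. Since $\gamma(t+n)\le(n+1)\gamma(t)$, the claim follows. Note that the evidence against $a$ consists of entries of $a$ already held and of clean entries. Byzantine nodes cannot suppress it by staying silent.

\smallskip
\emph{Step 4: the number of conflict times is bounded.}
Let $\theta_1$ be the first conflict time. Let $\theta_{r+1}$ be the first conflict time after $\theta_r+c_3\gamma(\theta_r)$, for as long as one exists. The intervals $(\theta_r,\theta_r+c_3\gamma(\theta_r)]$ are disjoint, and each contains a deletion. So there are at most $\Sigma$ of them. We have $\gamma(\theta_1)=2$ and $\gamma(\theta_{r+1})\le(c_3+2)\gamma(\theta_r)$. Consequently
\[
\gamma(t)\le\Gamma:=2(c_3+2)^{\Sigma}\qquad\text{for all }t.
\]

Choose $b=c_1\Gamma$ and $\lambda=c_2\Gamma$. By Step 1, no clean stream is late more than $b$ times. The waiver of (D2) is therefore never used, and the modified run is the actual run. Steps 1 and 2 give (T).

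\smallskip
\emph{Step 5: the spare number is used boundedly often.}
At a regular node, (M1) deletes a stream at most $\Sigma$ times. By (D2), it moves a stream at most $b\Sigma$ times. When it does neither, no stream in the list is late. By Lemma~\ref{lem:sync}, the whole list is coded at all but
\[
K_0=(R+1)(L+p+\Gamma+\Sigma+b\Sigma)
\]
times. An entry sent by (M3) belongs to a stream that was in the list, but was not coded, when that entry was due. There are at most $\Sigma K_0$ such entries, and each is sent at most once.
\end{proof}

\begin{lemma}\label{lem:suff}
Conditions \textup{(C1)} and \textup{(C2)} imply statement \textup{(c)} of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Run the estimator on the streams transported by (M1)--(M3). At each time a node performs finitely many arithmetic operations and comparisons, bounded in number, so the algorithm is semialgebraic. Its messages have at most $m+1$ real numbers and $O(\log\Sigma)=O(\log p_y+s\log p)$ header bits. Proposition~\ref{prop:transport} and Lemma~\ref{lem:est} provide $K$.
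\end{proof}

\subsection{Measurement Noise}

The construction does not depend on exact equality tests.

\begin{proposition}\label{prop:noise}
Assume \textup{(C1)} and \textup{(C2)}. Suppose that each unattacked scalar reading has an additive error of magnitude at most $\varepsilon$, where $\varepsilon>0$ is known. Then Theorem~\ref{thm:main}\textup{(c)} holds with a larger finite header, and with $\beta\varepsilon$ added to the right side of~\eqref{eq:env}. The header size and the constants do not depend on $\varepsilon$.
\end{proposition}

\begin{proof}
We make two changes, which involve a constant $\Theta$ chosen below. First, an explanation need only match each entry to within $p\varepsilon$. Second, in (M2) the sender evaluates~\eqref{eq:res} on its current entries and on the receivers' copies of the earlier ones, which it can compute. It requires the result to be within $2\Theta\varepsilon$ of $Q_J$. It sends the coordinates of the orthogonal projection on $Q_J$. The remainder, rounded entrywise to multiples of $\varepsilon$, goes into the header.

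Each copy then differs from the sender's entry by at most $\varepsilon$. Clean entries are within $p\varepsilon$ of their nominal values, so $x$ still explains $F^*$. Redefine a conflict to mean that the residual of the sender's own entries is farther than $\Theta\varepsilon$ from $Q_J$. The two residuals differ by $O(\varepsilon)$. Here and below, the implied constants are independent of $\Theta$, $\varepsilon$, and the time. So Lemma~\ref{lem:sync} still holds for large $\Theta$.

On a finite-dimensional space, a linear map that vanishes on the kernel of another is bounded in norm by a multiple of it. Apply this fact to trajectory segments of bounded length. In Lemmas~\ref{lem:V}(a) and~\ref{lem:hidden}, outputs of size $O(\varepsilon)$ then give states within $O(\varepsilon)$ of $V$. For Lemma~\ref{lem:hidden}, use the segments $[\tau,\tau+N]\subseteq[0,t]$. In the same way, a trajectory $\xi$ that stays within $O(\varepsilon)$ of $V$ satisfies
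\begin{equation}\label{eq:noise}
(q\xi)[\tau]=O(\varepsilon),\qquad \xi[\tau+1]=A_V\Pi_V\xi[\tau]+O(\varepsilon),
\end{equation}
where $\Pi_V$ is the orthogonal projection on $V$.

In Step 3, a conflict now makes the two sides of~\eqref{eq:lie} differ by at least a fixed positive multiple of $\Theta\varepsilon$. A surviving explanation would make them differ by $O(\varepsilon)$, by the first relation in~\eqref{eq:noise}. So Step 3 holds once $\Theta$ is large, and the other steps are unchanged. In Lemma~\ref{lem:est}, the second relation in~\eqref{eq:noise} replaces~\eqref{eq:zero}. Since $A_V\Pi_V$ is stable, it gives the stated bound.
\end{proof}

\section{The Price of an Early Estimate}\label{sec:bursts}

Theorem~\ref{thm:main} allows finitely many violations, and the adversary may choose when they occur. We now determine when they can be avoided and, for sensor attacks, how many bursts of them are unavoidable. In this section measurements are noise-free and messages are unrestricted. The algorithms forward every entry when it is due, replacing missing entries by zero.

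\begin{theorem}\label{thm:uniform}
Assume \textup{(C1)}. There are an algorithm and constants $\alpha\in(0,1)$, $\beta$, $t_0$ such that no regular node has a violation after time $t_0$, in any run, if and only if $d_i\ge\Delta_i(2s)$ for every $i$.
\end{theorem}

\begin{proof}
For sufficiency, use the estimator of Section~\ref{sec:red}. The hypothesis $F^*$ is always eligible. If the estimator chooses $(F,x')$ at time $t$, then $x'-x$ is $(F\cup F^*)$-hidden from $i$ at time $t$. Its initial norm is at most $2\|x[0]\|$. Lemma~\ref{lem:hidden} and~\eqref{eq:zero} give~\eqref{eq:env} for $t\ge\max\{N,d_i\}$.

Conversely, suppose that $\delta_i(Z)>d_i$ for an admissible $Z$ with $|Z|\le2s$. Take $\xi$ with $\xi[0]=0$ and $\xi[1]\ne0$ that is $Z$-hidden from $i$ at time $d_i+1$. For any $T$, Lemma~\ref{lem:ind} gives runs with trajectories $0$ and $\xi^{(T)}$ and the same estimate at time $T+1+d_i$. Both trajectories start at zero, so one of the runs has a violation at that time.
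\end{proof}

Now let $H=\emptyset$. Fix a node $i$ and a delay $d$, and define
\[
\kappa=\min\{|Z|:\delta_i(Z)>d\}\in\N\cup\{\infty\}.
\]
For $m=1$, this is the number of sensors $k$ with $r_k+\operatorname{dist}(k,i)\le d$. We have $d\ge\Delta_i(r)$ exactly when $\kappa>r$. So node $i$ cannot track with delay $d$ if $\kappa\le s$, and it can avoid all late violations if $\kappa>2s$. The next theorem covers the remaining cases.

\begin{theorem}\label{thm:bursts}
Assume $H=\emptyset$, \textup{(C1)}, and $s<\kappa\le2s$. Put
\[
M=\Big\lfloor\log_2\frac{\kappa}{\kappa-s}\Big\rfloor .
\]
\begin{enumerate}
\item[(a)] There are an algorithm and constants $\alpha\in(0,1)$, $\beta$, $t_0$ such that, in every run, the violations of node $i$ after time $t_0$, with delay $d$, are covered by $M$ intervals of $n+p$ steps.
\item[(b)] For every algorithm and every $T$, there is a run with $x[0]=0$ in which $\|\hat x_i[t]-x[t-d]\|\ge T$ at $M$ times $t$ that exceed $T$ and are more than $T$ apart.
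\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\rho_k=\rho_{ki}(\emptyset)$, and let $t\ge t_0=N+g+d$. At time $t$, node $i$ holds the readings $y_k[\tau]$ with $\tau+\rho_k\le t$. Call a trajectory a \emph{candidate} if it matches all these readings, except those of at most $s$ sensors. The true trajectory $x$ is a candidate. By Lemma~\ref{lem:hidden}, its difference with any candidate satisfies~\eqref{eq:zero} up to time $t-N$. For a candidate $x'$, put
\[
E_t(x')=\{k:\ (q(y_k-C_kx'))[\tau]\ne0\text{ for some }\tau\in[g,t-\rho_k]\}.
\]

The node chooses a candidate $\tilde x$ of least initial norm, and a candidate $x'$ with the least $|E_t(x')|$. It defines a sequence $\bar x$ by $\bar x=\tilde x$ up to time $t-N$, and by the recursion $q\bar x=qx'$ afterwards. It outputs $\bar x[t-d]$.

Let $\eta=q(x'-x)$, which vanishes on $[g,t-N]$. Suppose that $\eta$ vanishes on $[g,t-d]$. The error $\bar x-x$ is at most $2\beta_0\alpha^\tau\|x[0]\|$ at each time $\tau\le t-N$. From there to time $t-d$ it obeys the recursion $q(\bar x-x)=0$, for at most $N$ steps. So~\eqref{eq:env} holds for a suitable constant $\beta$.

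At a violation, there is therefore a first time $\theta+1\le t-d$ at which $\eta\ne0$, and $\theta\ge g$. The trajectory $\eta[\theta+\cdot]$ starts at zero and is nonzero at time one. It is $(E_t(x')\cup E_t(x))$-hidden from $i$ at time $d+1$. Hence this union has at least $\kappa$ elements.

Let $f(t)=|E_t(x)|$, which is nondecreasing and at most $s$. By the choice of $x'$, we have $|E_t(x')|\le f(t)$. Since $\eta$ vanishes up to time $t-N$, both sets in the union contain $E_{t-N}(x)$. Thus $\kappa\le2f(t)-f(t-N)$, that is,
\[
\kappa-f(t)\le\tfrac12\big(\kappa-f(t-N)\big).
\]
If there are $r$ violations that are pairwise at least $N$ apart, it follows that $\kappa-s\le\kappa/2^r$. So $r\le M$. Covering the violations greedily proves (a).

(b) Take $Z$ with $|Z|=\kappa$ and $\delta_i(Z)>d$. Take a trajectory $\xi$ with $\xi[0]=0$ and $\|\xi[1]\|=2T$ that is $Z$-hidden from $i$ at time $d+1$. Choose times $T<T_1<\dots<T_M$ with gaps larger than $T+d+1$.

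For $r=0,\dots,M$ we construct a run with a trajectory $x_r$ and an attacked set $Z\setminus Y_r$, where $Y_r\subseteq Z$ and $|Y_r|\ge\lfloor\kappa/2^r\rfloor$. Since $\lfloor\kappa/2^M\rfloor\ge\kappa-s$, all these attacked sets have size at most $s$. Start with $x_0=0$ and $Y_0=Z$.

Given run $r-1$, split $Y_{r-1}$ into parts $Y^0$ and $Y^1$, each of size at least $\lfloor\kappa/2^r\rfloor$. Let each sensor $k\in Y^1$ report $C_k(x_{r-1}+\xi^{(T_r)})$. Let the other sensors in $Z$ report as in run $r-1$. For $\sigma\in\{0,1\}$, these reports define a run with trajectory $x_{r-1}+\sigma\xi^{(T_r)}$ and attacked set $Z\setminus Y^\sigma$.

Both runs agree with run $r-1$ up to time $T_r$, so they retain its errors. By Lemma~\ref{lem:ind}, they give the same estimate at time $T_r+1+d$. In one of them the error at that time is at least $T$. Take it as run $r$. Run $M$ has the required properties.
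\end{proof}

For instance, if $\kappa=s+1$, a single honest sensor among these $\kappa$ may face $s$ liars. The adversary can nevertheless force only $\lfloor\log_2(s+1)\rfloor$ bursts.

\section{Concluding Remarks}\label{sec:end}

We characterized deterministic decentralized tracking with unknown inputs, spoofed sensors, and Byzantine nodes on a fixed known graph. Redundancy against $2s$ removals decides whether the state can be identified. Redundancy against $s$ removals decides how soon it can be tracked. The number of real numbers that a node must send per sample is bounded in terms of the number of inputs alone.

Several questions remain. Our bound on $K$ in Theorem~\ref{thm:main} is exponential in the number of streams, and we do not know whether the guarantees of Theorems~\ref{thm:uniform} and~\ref{thm:bursts} can be met with $m+1$ real numbers per message. We have not determined the number of bursts for Byzantine nodes. It would also be useful to reduce the header required by measurement noise.

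\end{document}
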